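\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{notation}{Notation}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ee}{\mathsf E}
\newcommand{\hmu}{\hat\mu}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{\bfseries\Large Topological entropy beyond the May--Wigner transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We count the distinguishable trajectories of an $n$-dimensional system with linear relaxation, driven by a white-in-time isotropic Gaussian field whose spatial covariance is a mixture of Gaussians. We prove an explicit large-$n$ upper bound on the almost sure topological entropy throughout the chaotic phase. The bound is attained in an interval of relaxation rates next to the May--Wigner transition, and in the whole chaotic phase if the gradient part of the field is small enough. The formula involves the covariance at a finite separation, so the entropy is not determined by the law of the finite-time Lyapunov exponents. Whenever the chaotic system has a gradient part, its entropy lies, at leading order, strictly between the sum of the positive Lyapunov exponents and the annealed rate of volume growth.
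\end{abstract}

\section{Introduction}

A large system that has lost its stability keeps moving, and one would like to know how complicated the motion is. May's linear model~\cite{May} locates the loss of stability but cannot describe what follows. Fyodorov and Khoruzhenko~\cite{FK} therefore added a random non-linear vector field to a linear relaxation. They measured complexity by the mean number of equilibria, which becomes exponentially large beyond the May--Wigner transition.

Ipsen~\cite{Ipsen}, following work with Schomerus on the linear case~\cite{IS}, studied the non-autonomous counterpart
\begin{equation}\label{model}
\frac{dx}{dt}=-\mu x+f(x;t),\qquad x\in\R^n,
\end{equation}
where $f$ is Gaussian, homogeneous, isotropic and white in time. He pointed out that the equilibria of such a field do not persist, so that counting them says nothing about stability. He turned instead to the finite-time Lyapunov exponents. These depend on the field only through an overall strength and a number $\tau$, which measures its gradient part.

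This leaves open what should replace the count of Fyodorov and Khoruzhenko, and whether that replacement sees more of the field than the exponents do. We count trajectories instead of equilibria. The number that can be told apart up to time $t$ grows like $e^{h_nt}$, where $h_n$ is the topological entropy. For $\mu=\hmu n$ with $0<\hmu<1/2$ and a field of unit strength, the linearised dynamics suggests two limits for $h_n/n^2$:
\begin{equation}\label{guesses}
H_{\rm KS}=\frac{(1-2\hmu)^2}{8(1+\tau)}\qquad\text{and}\qquad H_{\rm ann}=\frac{(1-2\hmu)^2}{8}.
\end{equation}
The first comes from the sum of the positive Lyapunov exponents, which is Pesin's expression for the Kolmogorov--Sinai entropy (see~\cite{Biskamp}). The second comes from the growth of expected volumes. We will show that both are wrong when $\tau>0$, and that on an open set of parameters the limit is
\begin{equation}\label{H}
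H=\frac{(1-2\hmu)^2}{8(1+\tau_*)}.
\end{equation}
Here $\tau_*$ is the limiting covariance of $n^{-1}\operatorname{div}f$ at the typical distance between two trajectories. Informally, a part $\tau_*$ of the random compression is shared by all trajectories. The remaining part $\tau-\tau_*$ varies among them, and the count is dominated by those that it stretches most.

Flows of the type~\eqref{model} are known as isotropic Ornstein--Uhlenbeck flows~\cite{vBD}. For $\mu=0$, the evolution of lengths and volumes was studied in~\cite{LeJan,BH,VA,DS,BD}. Entropy and volume growth on compact manifolds are related by the results of~\cite{Przytycki,Yomdin,Kozlovski}, and by~\cite{KY} for random maps. The closest recent work is by Ruzayqat and Awadelkarim~\cite{RA}. For a class of volume-preserving stochastic flows on tori, they show that the number of periodic solutions grows at the almost sure rate of volume expansion. They place this rate, with non-strict inequalities, between the analogues of the two quantities in~\eqref{guesses}. We know of no earlier evaluation of the almost sure rate for~\eqref{model}.

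We treat the volume of a transported surface as a partition function. It resembles that of the high-dimensional elastic polymer of M\'ezard and Parisi~\cite{MP}, whose free energy was recently established by Ben Arous and Kivimae~\cite{BK}. Here, however, there is no thermal noise, and one field produces both the paths and their weights. Our upper bound adapts the idea of Guerra's sum rule~\cite{Guerra}. Our lower bounds adapt the replica coupling of Guerra and Toninelli~\cite{GT}; see also Lata{\l}a's argument in~\cite{Talagrand}. Physical time takes the place of the interpolation parameter, so the estimates must be uniform in time. The plan is the following.\\
--- Section~\ref{sec:model}: the model and the main theorem.\\
--- Section~\ref{sec:free}: the evolution of the free energy of a surface.\\
--- Section~\ref{sec:upper}: the upper bound.\\
--- Section~\ref{sec:lower}: the lower bounds.\\
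--- Section~\ref{sec:end}: conclusions and open problems.\\
--- Appendix~\ref{app}: the passage between volume growth and entropy on $\R^n$.

\begin{notation}
We write $|\cdot|$ for Euclidean and operator norms, $B(R)$ for the ball of radius $R$ about the origin, and $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $\ell^2$. For points $x_1,x_2,\dots$ we put $r_{ab}=x_a-x_b$ and $u_{ab}=|r_{ab}|^2/2$. We abbreviate $c(u_{ab})$ to $c_{ab}$, and likewise for other functions. The constant $C$, and the two-sided bounds denoted by $\asymp$, depend only on the covariance function $\Gamma$. The symbols $C'$, $O(\cdot)$ and $o(1)$ may also depend on the other fixed parameters, but they are uniform in time and in the noise, and $C'$ is independent of $n$. Constants $C_n$ may depend on $n$.
\end{notation}

\section{The model and its entropy}\label{sec:model}

Let $\mu=\hmu n$ and $\E[f_i(x;t)f_j(y;s)]=D_{ij}(x-y)\delta(t-s)$, where
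\begin{equation}\label{cov}
D(r)=\Gamma(u)I-c(u)\,rr^T,\qquad u=|r|^2/2,\qquad c=-\tau\Gamma',\qquad 0\le\tau\le1 .
\end{equation}
We assume throughout that
\begin{equation}\label{mix}
\Gamma(u)=\int e^{-su}\rho(ds),\qquad \Gamma'(0)=-1,
\end{equation}
for a finite measure $\rho$ with compact support in $(0,\infty)$, independent of $n$. The simplest example is $\Gamma(u)=e^{-u}$. The field is $\sqrt{1-\tau}$ times a field with independent components plus $\sqrt\tau$ times an independent gradient field, so it exists in every dimension. In the notation of~\cite{Ipsen}, $\Gamma_1=\Gamma$, $\Gamma_2=\tau\Gamma'$ and $\sigma=1$.

Since $\nabla D(0)=0$, the It\^o and Stratonovich forms of~\eqref{model} agree. They generate a flow $\phi_{s,t}$ of smooth diffeomorphisms~\cite{Kunita}, and we write $\phi_t=\phi_{0,t}$. The Lyapunov exponents are $\mu_i=n/2-(1+\tau)i-\mu$ by~\cite[Proposition~2.5]{vBD}. The chaotic phase at large $n$ is therefore $0<\hmu<1/2$, and there the positive exponents sum to $n^2H_{\rm KS}+O(n)$.

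\begin{remark}
The exponents in~\cite{Ipsen} are larger by $(1+(n+1)\tau)/2$. There the linearised equation is read in the Stratonovich sense with respect to a matrix Brownian motion. The Jacobian of the flow solves that equation in the It\^o sense.
\end{remark}

For a compact set $K$, let $N(K,t,\delta)$ be the largest number of points of $K$ such that any two of their trajectories are more than $\delta$ apart at some time in $[0,t]$. The topological entropy is
\[
h_n=\sup_{K,\;\delta>0}\ \limsup_{t\to\infty}\frac1t\log N(K,t,\delta).
\]
It does not change if the flow is started at a later time, so it is almost surely constant. Define
\[
g(u)=\frac{\Gamma(0)-\Gamma(u)}u,\qquad b(u)=u\,(g(u)-2\hmu).
\]
The function $g$ decreases strictly from $1$ to $0$, and $c\le\tau g$. In the chaotic phase we may thus define $u_*>0$ and $\tau_*$ by
\begin{equation}
g(u_*)=2\hmu,\qquad \tau_*=c(u_*).
\end{equation}
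By~\eqref{du} below, $u_*$ is the value at which $u_{12}$ settles for two trajectories when $n$ is large.

\begin{theorem}\label{main}
Assume~\eqref{cov}, \eqref{mix} and $0<\hmu<1/2$, and let $H$ be given by~\eqref{H}.
\begin{enumerate}
\item[\textup{(a)}] We have $\limsup_{n\to\infty}h_n/n^2\le H$.
\item[\textup{(b)}] There is an $\epsilon_0>0$, depending only on $\Gamma$, such that
\[
\lim_{n\to\infty}\frac{h_n}{n^2}=H\qquad\text{whenever}\qquad \tau(1-2\hmu)\le\epsilon_0 .
\]
\item[\textup{(c)}] For all $0<\beta<\kappa<1$ with $(1+2\tau)\beta<1$,
\[
\liminf_{n\to\infty}\frac{h_n}{n^2}\ge\frac\kappa2(1-2\hmu)-\frac{\kappa^2}2(1+\tau)+\frac{\kappa\beta\tau}2\Big(1-\frac{2\hmu}{1-(1+2\tau)\beta}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}
Under the same assumptions, the following hold.
\begin{enumerate}
\item[\textup{(i)}] If $\tau>0$, then $H_{\rm KS}<\liminf h_n/n^2\le\limsup h_n/n^2<H_{\rm ann}$.
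\item[\textup{(ii)}] As $\hmu\uparrow1/2$,
\[
\lim_{n\to\infty}\frac{h_n}{n^2}=H_{\rm KS}+\frac{\tau\,(1-2\hmu)^3}{4(1+\tau)^2}+O\big((1-2\hmu)^4\big),
\]
with an implied constant depending only on $\Gamma$.
\item[\textup{(iii)}] If $\tau\le1/2$, then both $\liminf h_n/n^2$ and $\limsup h_n/n^2$ tend to $1/8$ as $\hmu\downarrow0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), note that $\tau_*>0$ in (a), and take $\kappa=(1-2\hmu)/(2+2\tau)$ and $\beta$ small in (c). For (ii), Taylor expansion gives $\tau_*=\tau(1-2(1-2\hmu))+O((1-2\hmu)^2)$, which we insert in (b). For (iii), use (a), and in (c) take $\kappa=1/2$, let $\hmu\downarrow0$ and then let $\beta\uparrow1/2$.
\end{proof}

\section{Volume growth as a free energy}\label{sec:free}

We represent the noise as $f_i(x;t)\,dt=(f_i(x),dW)$. Here $W$ is a sequence of independent two-sided Brownian motions, and $f_i(x)\in\ell^2$ satisfies $(f_i(x),f_j(y))=D_{ij}(x-y)$.

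Fix $0\le k\le n$. A \emph{particle} is a point $x$ together with a $k$-dimensional tangent subspace, both carried by the flow. Let $P$ be the orthogonal projection onto the current subspace, and let $w=w_t$ be the factor by which $k$-volume in it has grown. Put
\[
\xi=\sum_{i,j}P_{ij}\,\partial_jf_i(x),\qquad z_{12}=r_{12}\cdot\big(f(x_1)-f(x_2)\big).
\]

\begin{lemma}\label{ito}
Let $\Lambda_k=\frac k2\big(n-(k+1)(1+\tau)\big)-k\mu$. For particles $1$ and $2$, with $r=r_{12}$ and $u=u_{12}$, and for $a\in\R^n$,
\begin{align}
d\log w&=\Lambda_k\,dt+(\xi,dW),& \|\xi\|^2&=k(1+\tau)+k^2\tau,\label{dw}\\
du&=\big(nb(u)+2uc(u)\big)dt+(z_{12},dW),& \|z_{12}\|^2&=4u^2\big(g(u)+2c(u)\big),\label{du}\\
(a\cdot f(x_1),\xi_2)&=kc(u)\,a\cdot r+a\cdot\varrho(r,P_2),& (\xi_1,\xi_2)&=k^2c(u)+O(n).\label{xixi}
\end{align}
The function $\varrho$ is bounded and Lipschitz in $r$, uniformly in $n$ and $P_2$.
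\end{lemma}

\begin{proof}
The Jacobian $U$ of the flow solves $dU=(dJ-\mu\,dt)U$, where
\[
dJ_{ip}\,dJ_{jl}=\big(\delta_{ij}\delta_{pl}+\tau\delta_{ip}\delta_{jl}+\tau\delta_{il}\delta_{jp}\big)dt.
\]
It\^o's formula for the Gram determinant gives
\[
d\log w=\tr(P\,dJ)-k\mu\,dt+\tfrac12\tr(P\,dJ^TdJ)-\tfrac14\tr\big[(P(dJ+dJ^T))^2\big].
\]
The last two terms equal $\frac k2(n+2\tau)dt$ and $-\frac k2((k+1)(1+\tau)+2\tau)dt$. Equation~\eqref{du} holds because the noise in $dr$ has covariance $2(D(0)-D(r))dt$. Differentiating~\eqref{cov} in $x_2$ gives the first formula in~\eqref{xixi}, with
\[
\varrho(r,P)=(c-\Gamma')Pr+c'\,(r\cdot Pr)\,r.
\]
Differentiating again in $x_1$ gives $(\xi_1,\xi_2)=k^2c+kc'\,r\cdot P_1r+\tr(P_1\nabla\varrho)$. This yields the second formula and the value of $\|\xi\|^2$.
\end{proof}

In particular, $t^{-1}\log\E w_t=k(n-k)/2-k\mu$. The maximum over $k$ is $n^2H_{\rm ann}+O(n)$.

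Let $m$ be a compactly supported probability measure on initial particles. If $m$ is uniform on a flat $k$-dimensional cube with its tangent space, then $\int w_t\,dm$ is the relative volume of the image of the cube. We add a random linear potential acting on the \emph{final} positions. Fix $0<\gamma\le1$ and $q\ge0$, and put $\beta=\gamma k/n$. Let $\eta$ be a centred Gaussian vector with covariance $(q/n)I$, independent of the flow. Let $\Ee$ denote expectation over $\eta$ alone, and define
\[
F_t=\Ee\log\int w_t^\gamma\,e^{n\eta\cdot x_t}\,dm .
\]
If the particles lie in $B(R)$ at time $t$, then
\begin{equation}\label{compare}
\log\int w_t^\gamma\,dm\le F_t\le\log\int w_t^\gamma\,dm+n\sqrt q\,R ,
\end{equation}
the first inequality being Jensen's. By Lemma~\ref{ball}, we can take for $R$ a stationary random radius $R_t$. Thus $q$ has no effect on the growth rate, although it does affect the drift.

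We write $\av\cdot$ for the average over independent particles $1,2,\dots$ drawn from the normalised measure $w_t^\gamma e^{n\eta\cdot x_t}dm$. The drift of $F_t$ is denoted by $\dot F_t$.

\begin{lemma}\label{drift}
Let $G(u)=\beta^2(c(u)-\tau_*)-q\,b(u)$. Uniformly in $k$, $\gamma$, $m$ and bounded $q$,
\begin{equation}\label{sumrule}
\dot F_t=\gamma\Lambda_k+\frac{n^2}2\Big[G(0)-\Ee\av{G_{12}}+\Ee\av{c_{12}(\eta\cdot r_{12})^2}+O(n^{-1/2})\Big].
\end{equation}
The martingale part of $F_t$ has quadratic variation at most $C'n^2t$.
\end{lemma}

\begin{proof}
If the logarithmic weights satisfy $d\ell=A\,dt+(V,dW)$, then
\begin{equation}\label{logito}
d\log\int e^\ell dm=\Big(\av A+\tfrac12\av{\|V\|^2}-\tfrac12\|\av V\|^2\Big)dt+(\av V,dW).
\end{equation}
This is the overlap identity familiar from directed polymers; compare~\cite{CH}. Here and below, the stochastic Fubini theorem applies after stopping when the size or the bi-Lipschitz constant of $\phi_t$ on a ball containing the initial points becomes large.

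In our case $A=\gamma\Lambda_k-n^2\hmu\,\eta\cdot x$ and $V=nv$, with $v=\gamma\xi/n+\eta\cdot f(x)$. The two leading cross terms in $(v_1,v_2)$ cancel because $r_{21}=-r_{12}$. Hence
\begin{equation}\label{vv}
(v_1,v_2)=\beta^2c_{12}+|\eta|^2\Gamma_{12}-c_{12}(\eta\cdot r_{12})^2+O\big((1+|\eta|)/n\big).
\end{equation}
Replacing $|\eta|^2$ by $q$ costs $O(n^{-1/2})$ under $\Ee$. Let $\mathsf C$ be the covariance matrix of $x$ under $\av\cdot$. Then $\nabla_\eta\av x=n\mathsf C$ and $\tr\mathsf C=\av{u_{12}}$, so Gaussian integration by parts gives $\Ee\av{\eta\cdot x}=q\,\Ee\av{u_{12}}$. It remains to note that
\begin{equation}\label{const}
\beta^2c(u)+q\Gamma(u)+2\hmu qu=G(u)+\text{constant}.\qedhere
\end{equation}
\end{proof}

\section{The upper bound}\label{sec:upper}

The function $c$ is convex, while $b$ is concave with $b(u_*)=0$ and $b'(u_*)<0$. We choose
\begin{equation}\label{q}
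q=\beta^2\,\frac{c'(u_*)}{b'(u_*)}\ge0 .
\end{equation}
Then $G$ is convex and $G(u_*)=G'(u_*)=0$, so $G\ge0$. The term $\Ee\av{G_{12}}$ in~\eqref{sumrule} now has a sign, whatever the shape of the surface. For $\gamma=1$, the terms that do not involve the surface are
\begin{equation}\label{parabola}
\Lambda_k+\frac{n^2}2G(0)=n^2\Big[\frac\beta2(1-2\hmu)-\frac{\beta^2}2(1+\tau_*)\Big]+O(n).
\end{equation}
The maximum of the bracket is $H$, attained at $\beta=\kappa_*:=(1-2\hmu)/(2+2\tau_*)$.

\begin{proof}[Proof of Theorem~\ref{main}\textup{(a)}]
Take $\gamma=1$ and $q$ as in~\eqref{q}, and let $m$ be supported in $B(R_0)$. We must bound the positive term $\Ee\av{c_{12}(\eta\cdot r_{12})^2}$, which vanishes if $q=0$. For $q>0$, the vector fields $|\eta|^2\av x$ and $(\eta\cdot\av x)\eta$ have the same scalar product with $\eta$. Their divergences therefore have the same expectation, which gives
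\[
\Ee[\eta\cdot\mathsf C\eta]=\Ee\big[(|\eta|^2-q+q/n)\av{u_{12}}\big].
\]
We have $c\le1$ and $u_{12}\le2R_t^2$. By the chi-square tail bound, the event $|\eta|^2>q(1+n^{-1/3})$ contributes less than any negative power of $n$ times $R_t^2$. Thus, for large $n$,
\[
\Ee\av{c_{12}(\eta\cdot r_{12})^2}\le2\,\Ee[\eta\cdot\mathsf C\eta]\le4n^{-1/3}q\,\Ee\av{u_{12}}+n^{-3}R_t^2 .
\]
Moreover $qu\le C'(1+G(u))$, uniformly in $k$. So~\eqref{sumrule} and~\eqref{parabola} give
\[
\dot F_t\le n^2(H+o(1))+R_t^2/n
\]
for all $k$ and $m$. Together with~\eqref{compare}, this is the hypothesis of Theorem~\ref{volup}. Since $\E R_t^2\le C'n^2$, we obtain $h_n\le n^2(H+o(1))+C'n$.
\end{proof}

\begin{remark}
For $\hmu\ge1/2$, equations~\eqref{dw} and~\eqref{logito} show that $\log\int w_t\,dm$ has non-positive drift for every $k$. Theorem~\ref{volup} then gives $h_n=0$.
\end{remark}

\section{Two replicas and the lower bounds}\label{sec:lower}

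From now on, $m$ is uniform on a flat $k$-dimensional cube in $B(1)$, and $t\to\infty$ along the integers. Theorem~\ref{vollow}, Jensen's inequality and~\eqref{compare} give
\begin{equation}\label{hF}
h_n\ge\liminf_{t\to\infty}\frac{F_t}{\gamma t}.
\end{equation}
To use~\eqref{sumrule}, we must control the distance between two particles. For this purpose we couple them:
\[
F^\psi_t=\Ee\log\iint (w_1w_2)^\gamma\,e^{n\eta\cdot(x_1+x_2)+n\psi(u_{12})}\,dm\,dm,
\qquad
F_t^\psi-2F_t=\Ee\log\av{e^{n\psi(u_{12})}}.
\]
In each application $\psi'$ is locally Lipschitz on $(0,\infty)$, with $|\psi'|\le C'(1+1/u)$ and $|\psi''|\le C'/u^2$. Moreover, $e^{n\psi}$ grows no faster than $|r_{12}|^{-p}$ near the diagonal, for some $p<k$. This makes $F_t^\psi$ finite.

Let $\av\cdot_\psi$ be the average over independent pairs $(1,2)$, $(3,4)$, $(5,6)$ drawn from the coupled measure. Each pair is exchangeable. Put $V_{12}=v_1+v_2+\psi'z_{12}$, where a function without an argument is evaluated at $u=u_{12}$. Then~\eqref{du} and~\eqref{logito} give
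\begin{equation}\label{pair}
\frac{\dot F_t^\psi-2\gamma\Lambda_k}{n^2}=\Ee\Big[\av{\psi'b-\hmu\,\eta\cdot(x_1+x_2)+\tfrac12\|V_{12}\|^2}_\psi-\tfrac12\|\av{V_{12}}_\psi\|^2\Big]+O(1/n).
\end{equation}
The quadratic variation of $F^\psi_t$ is at most $C'n^2\int_0^tR_s^2\,ds$, which grows linearly by the ergodic theorem. The martingale parts of $F_t$ and $F^\psi_t$, divided by $t$, therefore tend to zero almost surely.

The law of $u_{12}$ under $\av\cdot_\psi$ is its law under $\av\cdot$ reweighted by $e^{n\psi}$. By Chebyshev's association inequality,
\begin{equation}\label{assoc}
\av{\chi(u_{12})}_\psi\le\av{\chi(u_{12})}\quad\text{if $\chi$ and $\psi$ are monotone in opposite directions.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}\textup{(c)}]
Take $q=0$, $k=\lfloor\kappa n\rfloor$ and $\gamma=\beta n/k$, so that $\gamma<1$ for large $n$. Let $\psi=-\frac\beta2\log u$. Then $e^{n\psi}$ is a multiple of $|r_{12}|^{-\gamma k}$. By Lemma~\ref{ito}, up to $O(1/n)$,
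\[
\tfrac12\|V_{12}\|^2=\beta^2(\tau+c)+\tfrac12\beta^2(g+2c)-2\beta^2c=\beta^2\tau+\tfrac12\beta^2g .
\]
Drop the last term in the bracket of~\eqref{pair} and subtract twice~\eqref{sumrule}. Using~\eqref{assoc} and $c\le\tau g$, we get
\begin{align*}
n^{-2}(\dot F^\psi_t-2\dot F_t)&\le\tfrac\beta2\big[2\hmu-(1-\beta)\av g_\psi+2\beta\av c\big]+o(1)\\
&\le\tfrac\beta2\big[2\hmu-(1-(1+2\tau)\beta)\av g\big]+o(1).
\end{align*}
On the other hand, $F^\psi_t-2F_t\ge-n\beta\log(2R_t)$ and $t^{-1}\log R_t\to0$. Hence the upper time average of $\av c$ is at most $2\hmu\tau/(1-(1+2\tau)\beta)+o(1)$. Inserting this in~\eqref{sumrule} and~\eqref{hF} proves the claim.
\end{proof}

For part (b) we take $\gamma=1$, $k=\lfloor\kappa_*n\rfloor$ and $q$ as in~\eqref{q}. By~\eqref{sumrule}, \eqref{parabola} and~\eqref{hF}, it suffices to prove that almost surely
\begin{equation}\label{goal}
\limsup_{t\to\infty}\frac1t\int_0^t\Ee\av{G_{12}}\,ds=o(1).
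\end{equation}
If $\tau=0$ then $G=0$, so we assume $\tau>0$. Split $G=G_++G_-$, where $G_+=G\,1_{u>u_*}$ and $G_-=G\,1_{u<u_*}$. Define two couplings by
\begin{equation}\label{psi}
\psi_\pm'=-7G_\pm/b,\qquad\psi_\pm(u_*)=0 .
\end{equation}
Both are non-negative, $\psi_+$ is non-decreasing and $\psi_-$ is non-increasing. Below, $\psi$ stands for either of them. We set
\[
L=1+u_*,\qquad\Gamma_*=\Gamma(u_*),\qquad\epsilon=\tau\beta^2L/u_*,\qquad\zeta=|\psi'|\,|r_{12}|\min(|r_{12}|,1).
\]

\begin{lemma}\label{sizes}
For large $n$ we have $\epsilon\asymp\tau\beta\asymp\tau(1-2\hmu)$ and $q\asymp\epsilon L\Gamma_*\le C\epsilon$. Furthermore,
\begin{equation}\label{Gsize}
G(u)\asymp\begin{cases}\epsilon\Gamma_*\dfrac{(u-u_*)^2}{1+|u-u_*|},&u\ge u_*-1,\\[2ex] \epsilon\Gamma(u),&u\le u_*-1,\end{cases}
\qquad\text{and}\qquad \zeta^2\le C\epsilon\,G(u).
\end{equation}
If $|u-u_*|\le1$, then $|\psi'|\le C\epsilon|u-u_*|/u$.
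\end{lemma}

\begin{proof}
By~\eqref{mix}, each derivative of $\Gamma$ is comparable in absolute value to $\Gamma$. For $s\ge0$, the ratio $\Gamma(u+s)/\Gamma(u)$ lies between two decaying exponentials in $s$. In particular, $L^p\Gamma_*$ is bounded for each fixed $p$. Since $|g'(u)|=\int_0^1s\,\Gamma''(su)\,ds\asymp(1+u)^{-2}$, we have
\begin{equation}\label{gsize}
|g(u)-2\hmu|\asymp\frac{|u-u_*|}{L(1+u)} .
\end{equation}
At $u=0$ this gives $\beta\asymp1-2\hmu\asymp u_*/L$, and hence the estimate for $\epsilon$. The estimate for $q$ follows from $q=\tau\beta^2\Gamma''(u_*)/(u_*|g'(u_*)|)$. Next,
\[
G''=\beta^2c''+q\Gamma''\asymp\epsilon\,(u_*/L+L\Gamma_*)\,\Gamma\asymp\epsilon\Gamma,
\]
and integrating twice from $u_*$ gives the estimate for $G$. Together with~\eqref{gsize}, this gives the bound on $\psi'$. Finally,
\[
\zeta^2\le C\,G^2\,\frac{L^2(1+u)}{(u-u_*)^2}.
\]
If $u\ge u_*-1$, we use $1+u\le L(1+|u-u_*|)$ and $L^3\Gamma_*\le C$. Otherwise we use $L\le(2+u)|u-u_*|$ and $(2+u)^3\Gamma(u)\le C$. In both cases $\zeta^2\le C\epsilon G$.
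\end{proof}

As $u\downarrow0$, the quantity $u|\psi_-'|$ tends to $7\beta^2(\tau-\tau_*)/(1-2\hmu)\le C\epsilon\beta$. So $e^{n\psi_-}$ grows no faster than $|r_{12}|^{-C\epsilon k}$. At infinity, $\psi_+'=7q-7\beta^2(c-\tau_*)/b$. Thus both couplings satisfy our standing conditions once $\epsilon$ is small.

The next lemma bounds the terms by which~\eqref{pair} differs from an expression in $G$ alone.

\begin{lemma}\label{errors}
For five points of $\R^n$ with $x_1\ne x_2$, put
\[
y=x_1+x_2+x_3+x_4-4x_5,\qquad Y=\big(D(r_{13})-D(r_{23})\big)r_{12},\qquad \Sigma=\sum_{a<b}G_{ab},
\]
and
\begin{align*}
E_1&=\tfrac12\psi'^2\|z_{12}\|^2,& E_2&=2\beta\psi'\,r_{12}\cdot(c_{12}r_{12}-c_{13}r_{13}+c_{23}r_{23}),\\
E_3&=-2q\psi'\,Y\cdot y,& E_4&=2q^2c_{13}(r_{13}\cdot y)^2 .
\end{align*}
Then $|E_1|+|E_2|+|E_3|+|E_4|\le C\epsilon\Sigma$.
\end{lemma}

\begin{proof}
By~\eqref{du} and~\eqref{Gsize}, $E_1\le C\zeta^2\le C\epsilon\Sigma$. For the other terms, let $\Delta=\max_{a<b}|u_{ab}-u_*|$.

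\emph{The case $\Delta>1$.} By~\eqref{Gsize}, both $\epsilon\Gamma_*\Delta$ and every $\epsilon\Gamma_{ab}$ with $a\neq b$ are at most $C\Sigma$. Since $|y|^2\le CL\Delta$, we have
\[
q^2|y|^2\le C\epsilon^2L^3\Gamma_*^2\Delta\le C\epsilon\Sigma .
\]
This bounds $E_4$, because $c_{13}|r_{13}|^2\le C$. As $D$ is bounded and Lipschitz, $|\psi'||Y|\le C\zeta\le C\sqrt{\epsilon\Sigma}$, which bounds $E_3$. On the unit ball about any point $r_0$, the map $r\mapsto c(|r|^2/2)r$ and its derivative are bounded by $C\tau\,\Gamma(|r_0|^2/2)^{1/2}$. Hence
\[
|E_2|\le C\beta\tau\,\zeta\max_{a<b}\Gamma_{ab}^{1/2}\le C\epsilon\Sigma.
\]

\emph{The case $\Delta\le1$.} Now $\epsilon\Gamma_*\Delta^2\le C\Sigma$. Put $\omega=u_{13}-u_{23}$ and $\bar\omega=\max_{a\ge3}|u_{1a}-u_{2a}|$. We claim that
\begin{equation}\label{triangle}
|u-u_*|\,\bar\omega^2/u\le C\Delta^2 .
\end{equation}
If $u\ge u_*/2$, then $|u-u_*|\le u$ and $\bar\omega\le2\Delta$. If $u<u_*/2$, then $u_*<2\Delta$ and all $u_{ab}\le3\Delta$. The triangle inequality for $\sqrt{u_{ab}}$ then gives $\bar\omega^2\le12u\Delta$. This proves the claim.

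For distinct $a,b\le3$, polarisation gives
\[
r_{ab}\cdot y=4(u_{a5}-u_{b5})-\sum_{j\le4,\ j\ne a,b}(u_{aj}-u_{bj}).
\]
Thus $|r_{ab}\cdot y|\le C\Delta$ and $|r_{12}\cdot y|\le C\bar\omega$. In particular $E_4\le C\epsilon^2\Gamma_*\Delta^2$. Using $r_{12}\cdot r_{13}=\omega+u$ and $r_{12}\cdot r_{23}=\omega-u$, we find
\begin{align*}
E_2&=2\beta\psi'\big[u(2c_{12}-c_{13}-c_{23})-\omega(c_{13}-c_{23})\big],\\
Y&=(\Gamma_{13}-\Gamma_{23}-\omega c_{13})r_{12}-u(c_{13}r_{13}+c_{23}r_{23})-\omega(c_{13}-c_{23})r_{23}.
\end{align*}
It follows that $|E_2|+|E_3|\le C(\beta\tau+q)\,|\psi'|\,\Gamma_*(u\Delta+\bar\omega^2)$. By Lemma~\ref{sizes} and~\eqref{triangle}, this is at most $C\epsilon^2\Gamma_*\Delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}\textup{(b)}]
We expand~\eqref{pair} and drop the negative term $-\frac12\|\av{\psi'z_{12}}_\psi\|^2$. The two terms containing $V_{12}$ are then bounded by the average of
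\begin{equation}\label{expand}
\|v_1\|^2+(v_1,v_2)-2(v_1,v_3)+E_1+\psi'\,(z_{12},\,v_1+v_2-2v_3).
\end{equation}
Gaussian integration by parts gives $\Ee\av{\eta\cdot(x_1+x_2)}_\psi=q\,\Ee\av{4u_{13}-2u_{12}}_\psi$. We combine this with the first three terms of~\eqref{expand}, using~\eqref{vv} and~\eqref{const}. Their total contribution to~\eqref{pair} is at most
\[
G(0)+\Ee\av{G_{12}-2G_{13}+2c_{13}(\eta\cdot r_{13})^2}_\psi+o(1).
\]
Since $z_{12}$ is orthogonal to $\eta\cdot(f(x_1)+f(x_2))$, formula~\eqref{xixi} shows that the last term of~\eqref{expand} equals
\[
E_2-2\psi'\,\eta\cdot Y+O(\zeta/n).
\]

We remove $\eta$ by integrating by parts again. The logarithm of the joint density of the pairs $(1,2)$ and $(3,4)$ is concave in $\eta$, and its gradient is $n$ times the average of $y$ over $x_5$. One integration by parts turns $-2\psi'\eta\cdot Y$ into $E_3$. Two integrations by parts, concavity and Jensen's inequality give
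\[
\Ee\av{2c_{13}(\eta\cdot r_{13})^2}_\psi\le\Ee\av{E_4}_\psi+O(1/n).
\]
By symmetry, $\av\Sigma_\psi=\av{2G_{12}+8G_{13}}_\psi$. Choose $\epsilon_0$ so small that the standing conditions on $\psi_\pm$ hold and $C\epsilon\le1/4$ in Lemma~\ref{errors}. Then $E_1,\dots,E_4$ contribute at most $\Ee\av{\frac12G_{12}+2G_{13}}_\psi$. The term $O(\zeta/n)$ is at most $\frac12G_{12}+o(1)$. We arrive at
\[
n^{-2}(\dot F^\psi_t-2\Lambda_k)\le G(0)+\Ee\av{\psi'b+2G}_\psi+o(1).
\]
For $\psi=\psi_\pm$ we have $\psi'b+2G=2G_\mp-5G_\pm$, which is monotone in the direction opposite to $\psi_\pm$. By~\eqref{assoc} we may therefore remove the coupling. Subtracting twice~\eqref{sumrule} gives
\[
n^{-2}(\dot F_t^{\psi_\pm}-2\dot F_t)\le\Ee\av{G+2G_\mp-5G_\pm}+o(1).
\]
We add the two inequalities:
\[
n^{-2}\big(\dot F_t^{\psi_+}+\dot F_t^{\psi_-}-4\dot F_t\big)\le-\Ee\av{G_{12}}+o(1).
\]
The process $F_t^{\psi_+}+F_t^{\psi_-}-4F_t$ is finite at $t=0$, and it is non-negative because $\psi_\pm\ge0$. Integrating over $[0,t]$ and dividing by $t$ proves~\eqref{goal}.
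\end{proof}

\section{Conclusions and open problems}\label{sec:end}

Counting trajectories gives a measure of complexity that remains meaningful when equilibria do not persist. For the covariances~\eqref{cov}--\eqref{mix} it vanishes in the stable phase and rises quadratically at the May--Wigner transition. For $\tau>0$, its excess over the sum of the positive Lyapunov exponents is cubic there, with an amplitude independent of $\Gamma$. At higher orders it depends on the shape of $\Gamma$ through $\tau_*$, although the law of the linearised flow does not.

We have not determined the limit when $\tau(1-2\hmu)>\epsilon_0$, where we have only the bounds (a) and (c). Nor have we computed $\epsilon_0$. A formal replica calculation, which we have not made rigorous, suggests that the upper bound can be strict when $\rho$ has two widely separated scales. This would mean a glass transition inside the chaotic phase, and it would be interesting to find the corresponding formula of Parisi type. In view of~\cite{RA}, it is also natural to ask whether the number of fixed points of $\phi_t$ grows at the rate $h_n$.

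\appendix
\section{Entropy and volume growth}\label{app}

The classical relations between entropy and volume concern compact manifolds. Here we prove the versions that we need, for any $\hmu>0$.

\begin{lemma}\label{ball}
There is an adapted process $R_t\ge5$, stationary and ergodic jointly with the noise under integer time shifts, such that $\E R_t^2\le C'n^2$ and the following hold.
\begin{enumerate}
\item[\textup{(i)}] A trajectory that is in $B(R_s)$ at an integer time $s$ lies in $B(R_t)$ for all $t\ge s$, and in $B(R_t-4)$ for all integers $t>s$.
\item[\textup{(ii)}] Trajectories from a compact set lie in $B(R_t-4)$ for all large integers $t$, even if they are displaced by at most $1$ at each integer time.
\item[\textup{(iii)}] For integers $T,l\ge1$, let $M_j^{(l)}$ be the supremum of $|\nabla^l\phi_{jT,t}|$ over $B(R_{jT})$ and $jT\le t\le(j+1)T$. Then $\E\log(2+M_0^{(l)})<\infty$ and $\E\log(2+M_0^{(1)})\le C_nT$.
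\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le t-s\le1/n$, let $a(x)=\phi_{s,t}(x)-e^{-\mu(t-s)}x$ and $X_{s,t}=\sup_x|a(x)|/\sqrt{2+|x|}$. Put $p=4n$. Averaging along rays from $x$ and applying H\"older's inequality gives
\[
|a(x)|^p\le\frac{3^p}{|B(1)|}\int_{|y-x|\le1}(|a|+|\nabla a|)^p\,dy,
\]
because $1+\int_0^1s^{-n/p}ds\le3$. Since $\int(1+|y|)^{-2n}dy\le|B(1)|$, it follows that
\[
\E X_{s,t}^p\le3^p\sup_y\E\big(|a(y)|+|\nabla a(y)|\big)^p\le(C\sqrt n)^p .
\]
For the last step, $a(y)$ is centred Gaussian with covariance at most $\Gamma(0)I/n$. Each column of $\nabla\phi_{s,t}(y)$ has bounded $L^p$ norm by~\eqref{dw} with $k=1$.

For $s\in\mathbb Z/n$, we have $|\phi_{s,s+1/n}(x)|\le e^{-\hmu/2}|x|+C'(1+X_{s,s+1/n}^2)$. Let $R_s$ be the stationary solution of
\[
R_{s+1/n}=e^{-\hmu/2}R_s+C'(1+X_{s,s+1/n}^2)+5,
\]
and put $R_t=R_s+X_{s,t}\sqrt{2+R_s}$ for $s<t<s+1/n$. This gives the moment bound, (i) and (ii).

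The derivatives of the flow are homogeneous in space and independent of the past. Their suprema over a unit cube and a bounded time interval are integrable~\cite[Section~4.6]{Kunita}. Covering $B(R_0)$ by unit cubes proves the first claim in (iii). The second follows from the case $T=1$, the chain rule and (i).
\end{proof}

\begin{theorem}\label{volup}
Fix $n$ and $A_0,A_1\ge0$. Suppose that for every $k$, every integer $T\ge1$, and every probability measure $m$ on particles in $B(R_0)$ determined by the past,
\[
\log\int w_T\,dm\le A_0T+A_1\int_0^TR_t^2\,dt+C_nR_0+\mathcal M,
\]
where $\mathcal M$ is determined by the noise up to time $T$ and $\E[\mathcal M^2\mid\textup{past}]\le C_nT$. Then $h_n\le A_0+A_1\sup_t\E R_t^2$.
\end{theorem}

\begin{proof}
The argument is in the spirit of~\cite{Ruelle,Przytycki}. Fix $K$, $T$, $\delta\le1$ and $\theta\le1/3$. Let $Z_0$ be the counting measure on a finite $2\theta$-net of $K$. We obtain $Z_{j+1}$ from $Z_j$ in three steps.
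\begin{enumerate}
\item Convolve with the uniform distribution on $B(3\theta)$. We call this a kick.
\item Multiply by $\sum_{k=0}^n\bar w_k$, where $\bar w_k(y)$ is the volume factor of $\nabla\phi_{jT,(j+1)T}(y)$ averaged over uniformly distributed $k$-dimensional subspaces.
\item Push forward by $\phi_{jT,(j+1)T}$.
\end{enumerate}
For large $j$, the hypothesis applies to the normalised kicked measure, for each $k$. The ergodic theorem and the strong law for martingale differences give
\begin{equation}\label{Zgrowth}
\limsup_{j\to\infty}\frac{\log Z_j(\R^n)}{jT}\le A_0+A_1\sup_t\E R_t^2+C_nT^{-1/2}.
\end{equation}

Put $M_j=1+M_j^{(1)}+M_j^{(2)}$ and $\theta_j=\min\{\theta,\delta/(2M_j)\}$. For the finitely many $j$ not covered by Lemma~\ref{ball}(ii), we take the suprema over a larger ball. Consider a trajectory from $K$, with position $x_j$ at time $jT$. Write $U=\nabla\phi_{jT,(j+1)T}$ and $\Theta=\det(I+U^TU)^{1/2}$, and define the ellipsoid
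\[
S_j=\{y:\ |y-x_j|^2+|U(x_j)(y-x_j)|^2\le\theta_j^2\}.
\]
A point of $S_j$ stays within $\delta/2$ of the trajectory until time $(j+1)T$, and it ends within $2\theta$ of $x_{j+1}$. From any point within $2\theta$ of $x_j$, a kick lands in $S_j$ with probability $(\theta_j/3\theta)^n/\Theta(x_j)$.

On $S_j$ the singular values of $U$ differ from those of $U(x_j)$ by at most $1$, so $\Theta\ge2^{-n}\Theta(x_j)$. Also $\sum_k\bar w_k\ge\Theta/C_n$, since $C_n\bar w_k$ bounds the product of the $k$ largest singular values. The kicked paths through $S_0,\dots,S_{j-1}$ therefore carry mass at least $\prod_{i<j}C_n^{-1}(\theta_i/\theta)^n$. Trajectories that separate by more than $\delta$ give disjoint sets of paths. Hence
\[
\log N(K,jT,\delta)\le\log Z_j(\R^n)+C_nj+n\sum_{i<j}\log^+(2\theta M_i/\delta).
\]
We divide by $jT$ and use~\eqref{Zgrowth} and the ergodic theorem. Then we let $\theta\to0$, using dominated convergence, and finally $T\to\infty$.
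\end{proof}

For the converse we use Yomdin's reparametrisation theorem (\cite[Theorem~2.1]{Yomdin}, see also~\cite{Gromov}) in the following weak form. Let $\sigma:[0,1]^k\to B(2)$ and $\Phi:B(2)\to\R^n$ have derivatives of orders $1,\dots,l$ bounded by $1$ and by $M\ge2$, respectively. Then $\Phi(\sigma([0,1]^k))\cap B(1/2)$ is covered by the images of at most $C_{n,l}M^{3n/l}$ maps $[0,1]^k\to B(2)$ whose derivatives of orders $1,\dots,l$ are bounded by $1$.

\begin{theorem}\label{vollow}
For a flat $k$-dimensional cube $Q\subset B(1)$, almost surely
\[
h_n\ge\liminf_{t\to\infty,\ t\in\mathbb N}\frac1t\log\operatorname{vol}_k\phi_t(Q).
\]
\end{theorem}

\begin{proof}
Fix $T$, $l$ and $\delta\le1/2$. Up to time $jT$, every trajectory from $Q$ stays within $\delta$ of one of $N(Q,jT,\delta)$ reference trajectories. Take one of these, with position $x_i$ at time $iT$. The maps
\[
\Phi_i(y)=\big(\phi_{iT,(i+1)T}(x_i+2\delta y)-x_{i+1}\big)/(2\delta)
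\]
have derivatives of orders $1,\dots,l$ on $B(2)$ bounded by $M_i(\delta)=2+\max_{1\le p\le l}(2\delta)^{p-1}M_i^{(p)}$.

In these coordinates, the points that follow the reference trajectory remain in $B(1/2)$. Initially they are covered by $C_n$ affine cubes. Applying Yomdin's theorem $j$ times shows that their image has $k$-volume at most $C_n\prod_{i<j}C_{n,l}M_i(\delta)^{3n/l}$. The lower limit in the statement is therefore at most
\[
h_n+\frac1T\log C_{n,l}+\frac{3n}{lT}\,\E\log M_0(\delta).
\]
By Lemma~\ref{ball}(iii), the limit of the last term as $\delta\to0$ is at most $C_n/l$. Now let $T\to\infty$ and then $l\to\infty$.
\end{proof}

\end{document}
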